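\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
{\theorembodyfont{\upshape}
\newtheorem{examp}[thm]{Example}
}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\Dom}{\operatorname{Dom}}
\newcommand{\clm}{\operatorname{clm}}
\newcommand{\subreg}{\operatorname{subreg}}
\newcommand{\ox}{\overline{x}}
\newcommand{\oy}{\overline{y}}
\newcommand{\oz}{\overline{z}}
\newcommand{\op}{\overline{p}}
\newcommand{\lsp}{\mathop{\limsup\nolimits^{\ast}}}
\newcommand{\proof}{\noindent\textbf{Proof. }}
\newcommand{\eop}{\hfill$\square$\bigskip}
\begin{document}

\begin{center}
\vspace*{1.3cm}

\textbf{ON THE CALMNESS OF TAME IMPLICIT MULTIFUNCTIONS AND OF THEIR
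LINEARIZATIONS. APPLICATIONS TO VARIATIONAL SYSTEMS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent{\small \textbf{Abstract:} We prove an implicit multifunction theorem
for calmness in which no regularity is assumed at the reference parameter. The
data are definable in an o-minimal structure, for instance semialgebraic or
locally analytic. We show that the solution mapping is calm near a point, with
a common constant, if and only if its graphical derivatives are, and that the
best constants coincide. No convexity, surjectivity, inner semicontinuity or
isolatedness of solutions is required, and the statement is false for
$C^{\infty}$ data. We also express the calmness bound at a single point by an
exact formula. Applications are given to piecewise Lipschitz continuity, to
variational systems and to vector optimization.}

\bigskip

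\section{Introduction}

The starting point of this work is the implicit multifunction theorem of
Apetrii, Durea and Strugariu \cite[Theorem 3.1]{ADS}. It concerns the mapping
$S(p)=\{x\mid0\in H(x,p)\}$, and asserts that $S$ is calm at $(\op,\ox)$ under
two assumptions: $H(\cdot,\op)$ is linearly pseudo-open (equivalently,
metrically subregular) at $(\ox,0)$, and $H$ is calm in $p$ uniformly in $x$.
The calmness bound of $S$ is then at most the product of the corresponding
subregularity and calmness bounds. Gfrerer and Outrata \cite[Theorem
3.3]{GO2016} replaced the second assumption by a restricted calmness property,
which they proved to be necessary, and kept the first one. However, the first
assumption fails already for the equation $x^{2}=p^{2}$, whose solution mapping
is calm. Even when it holds, the product can be far from the true bound.

For the Aubin property and for isolated calmness there are exact criteria in
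terms of derivatives (see \cite{DR}, \cite{Mor}, and \cite{GO2023} for isolated
calmness on a neighborhood). For calmness, such criteria are known when the
graph is convex or subsmooth (\cite{ZN2007}, \cite{ZN2009}). In the general
case one has sufficient conditions (\cite{Gfr2011}, \cite{Kru2015},
\cite{GO2016}), and Gfrerer and Kruger point out in \cite[Section 2]{GK} that
the dual and primal-dual constants in use do not in general equal the
subregularity modulus. It is also known that calmness does not pass from the
linearization at the reference point to the original system (\cite[Section
3H]{DR}).

Our aim is to show that calmness does pass from the linearizations at the
\emph{neighboring} solutions, provided that the data are tame, i.e., definable
in an o-minimal structure. This class contains the polyhedral, the
semialgebraic and, locally, the analytic systems in finite dimensions. The
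results of \cite{ADS} and \cite{GO2016} hold in metric spaces, and we do not
improve them in that generality. In fact, we show by an example that our
theorem fails for a $C^{\infty}$ system with one unknown and one parameter.

The main results follow three themes. The first one is the implicit
multifunction theorem itself (Theorem \ref{main}). It gives an exact formula
for the calmness bound at a point. It also shows that $S$ is calm at all nearby
points with a common constant exactly when its graphical derivatives are calm
with a common constant, and it expresses the best constant through
coderivatives as well. In particular, the assumptions of \cite{ADS} may fail at
the reference parameter. It is enough that they hold at the other solutions, on
neighborhoods which may shrink and with subregularity bounds which may blow up,
as long as the product of the two bounds stays bounded. The second theme is
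global: for compact graphs, the same condition on the derivatives is equivalent
to piecewise Lipschitz continuity. The third theme concerns variational systems
with a smooth base. There we dispense with the metric regularity and with the
smallness condition of \cite[Theorem 3.16]{ADS}, and we obtain a constant rank
theorem for fields with curved graphs.

The proof of the main theorem has two steps. The first is the usual
penalization argument behind the criteria in \cite{Gfr2011}, \cite{Kru2015}: if
calmness fails, there are critical points near the reference point. The second
selects an arc of such points and differentiates along it. The property of
definable arcs which we use is classical, and it also underlies the
semismoothness theorem of Bolte, Daniilidis and Lewis \cite{BDL}. In the last
section we deduce an exact penalization result and a multiplier rule for weak
Pareto minimizers.

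\section{Preliminaries}

Unless otherwise specified, $X=\R^{n}$, $P=\R^{k}$ and $Y=\R^{m}$ carry their
Euclidean norms and are identified with their duals. We write $d(x,A)$ for the
distance from $x$ to $A$, and $e(A,B):=\sup\{d(a,B)\mid a\in A\}$. By
convention $d(x,\emptyset)=\infty$, while suprema and upper limits of
nonnegative quantities over the empty set are $0$. A set is locally closed
around one of its points if its intersection with some closed ball centered
there is closed. The graph and the domain of a multifunction $F$ are $\Gr F$
and $\Dom F$.

To $H:X\times P\rightrightarrows Y$ we associate $H_{p}:=H(\cdot,p)$ and
\begin{equation}
S(p):=\{x\in X\mid0\in H(x,p)\}. \label{S}
\end{equation}
The elements $(p,x)$ of $\Gr S$ are called solutions.

\subsection{At-point regularity}

\begin{df}
Let $F:X\rightrightarrows Y$, $(\ox,\oy)\in\Gr F$ and $L>0$.

(i) $F$ is calm at $(\ox,\oy)$ with constant $L$ if
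$d(y,F(\ox))\leq L\Vert x-\ox\Vert$ for all $(x,y)\in\Gr F$ near $(\ox,\oy)$.
The infimum of these constants is $\clm F(\ox,\oy)\in[0,\infty]$.

(ii) $F$ is metrically subregular at $(\ox,\oy)$ with constant $L$ if
$d(x,F^{-1}(\oy))\leq Ld(\oy,F(x))$ for all $x$ near $\ox$. The infimum of
these constants is $\subreg F(\ox,\oy)\in[0,\infty]$.

(iii) $F$ is calm around $(\ox,\oy)$ if the following quantity is finite:
\[
\overline{\clm}\,F(\ox,\oy):=\inf_{r>0}\ \sup\{\clm F(x,y)\mid(x,y)\in\Gr F,\
\Vert x-\ox\Vert+\Vert y-\oy\Vert<r\}.
\]
\end{df}

The terminology in (iii) follows the one used in \cite{GO2023} for isolated
calmness. The neighborhoods on which the calmness inequalities hold may depend
on $(x,y)$, so this property is weaker than the Aubin property. For example,
every polyhedral multifunction has it (\cite{Rob1981}).

By \cite[Proposition 2.7]{ADS}, metric subregularity is equivalent to linear
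pseudo-openness, the exact bounds being reciprocal, and
\begin{equation}
\subreg F(\ox,\oy)=\clm F^{-1}(\oy,\ox). \label{inv}
\end{equation}
One says that $H$ is calm with respect to $p$ uniformly in $x$ at
$((\ox,\op),0)$, with constant $l$, if $d(y,H(x,\op))\leq l\Vert p-\op\Vert$
for all $(x,p,y)\in\Gr H$ near $(\ox,\op,0)$. The infimum of these constants is
$\widehat{\clm}_{p}H((\ox,\op),0)$. All these notions have obvious meanings in
metric spaces, and the result we start from reads as follows.

\begin{thm}
\label{ads}(\cite[Theorem 3.1]{ADS}) Let $X,P$ be metric spaces, $Y$ a normed
space and $(\op,\ox)$ a solution. If both factors on the right are finite, then
\begin{equation}
\clm S(\op,\ox)\leq\subreg H_{\op}(\ox,0)\cdot\widehat{\clm}_{p}H((\ox,\op),0).
\label{prod}
\end{equation}
\end{thm}

\subsection{Linearizations}

The tangent cone $T(A,a)$ to a set $A$ at $a\in A$ consists of the limits of
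sequences $t_{j}^{-1}(a_{j}-a)$ with $a_{j}\in A$ and $t_{j}\downarrow0$. The
graphical derivative and the Fr\'{e}chet coderivative of
$S:P\rightrightarrows X$ at $(p,x)\in\Gr S$ are
\begin{align*}
DS(p,x)(v)&:=\{u\mid(v,u)\in T(\Gr S,(p,x))\},\\
\widehat{D}^{\ast}S(p,x)(x^{\ast})&:=\{p^{\ast}\mid\langle p^{\ast},v\rangle
\leq\langle x^{\ast},u\rangle\text{ for all }(v,u)\in T(\Gr S,(p,x))\}.
\end{align*}
We call $(v,u)$ a two-sided tangent if both $(v,u)$ and $(-v,-u)$ belong to
$T(\Gr S,(p,x))$. For such a vector,
\begin{equation}
p^{\ast}\in\widehat{D}^{\ast}S(p,x)(x^{\ast})\quad\Longrightarrow\quad
\langle p^{\ast},v\rangle=\langle x^{\ast},u\rangle. \label{orth}
\end{equation}

If the graph of $\Lambda:P\rightrightarrows X$ is a cone containing the origin,
then by scaling $\clm\Lambda(0,0)$ is the least $L\in[0,\infty]$ such that
$d(u,\Lambda(0))\leq L\Vert v\Vert$ whenever $v\neq0$ and $u\in\Lambda(v)$. We
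write $\clm\Lambda$ for this number, and likewise
$\subreg\Lambda:=\subreg\Lambda(0,0)$. Let us set
\begin{align*}
\tau_{S}(p,x)&:=\clm DS(p,x),\\
\kappa_{S}(p,x)&:=\sup\left\{\langle p^{\ast},v\rangle\ \left\vert\
\begin{array}{l}
p^{\ast}\in\widehat{D}^{\ast}S(p,x)(x^{\ast}),\ \Vert x^{\ast}\Vert\leq1,\\
(v,u)\text{ is a two-sided tangent},\ \Vert v\Vert\leq1
\end{array}\right.\right\}.
\end{align*}
If $v$ ranged over the whole unit ball, $\kappa_{S}$ would be the coderivative
norm which governs the Aubin property (\cite{Mor}). A restriction of similar
flavor is used in \cite{MLYY} for the Aubin property relative to a set.

\begin{lm}
\label{easy}For every multifunction $S$ and every $(p,x)\in\Gr S$,
\[
\kappa_{S}(p,x)\leq\tau_{S}(p,x)\leq\clm S(p,x).
\]
\end{lm}

\proof Take $p^{\ast},x^{\ast},(v,u)$ as in the definition of $\kappa_{S}$. For
$w\in DS(p,x)(0)$ we have $\langle x^{\ast},w\rangle\geq0$, so (\ref{orth})
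gives
\[
\langle p^{\ast},v\rangle=\langle x^{\ast},u\rangle
\leq\langle x^{\ast},u+w\rangle\leq\Vert-u-w\Vert.
\]
Since $-u\in DS(p,x)(-v)$, the infimum of the right-hand side over $w$ is at
most $\tau_{S}(p,x)$. This proves the first inequality.

Let now $L>\clm S(p,x)$ and $u\in DS(p,x)(v)$. There are $t_{j}\downarrow0$ and
$(v_{j},u_{j})\rightarrow(v,u)$ with $x+t_{j}u_{j}\in S(p+t_{j}v_{j})$. For
large $j$ we find $w_{j}$ such that $x+t_{j}w_{j}\in S(p)$ and
$\Vert u_{j}-w_{j}\Vert\leq L\Vert v_{j}\Vert+j^{-1}$. Any cluster point $w$ of
the bounded sequence $(w_{j})$ lies in $DS(p,x)(0)$ and satisfies
$\Vert u-w\Vert\leq L\Vert v\Vert$.\eop

When $S$ is given by (\ref{S}), one would rather differentiate $H$ than $S$.

\begin{df}
The linearized implicit multifunction at a solution $(p,x)$ is
\[
\Lambda_{p,x}(v):=\{u\in X\mid0\in DH((x,p),0)(u,v)\}.
\]
The solution is qualified if $\Lambda_{p,x}(0)\subset DS(p,x)(0)$. We put
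$\sigma_{H}(p,x):=\clm\Lambda_{p,x}$ at qualified solutions, and
$\sigma_{H}(p,x):=\infty$ at the other ones.
\end{df}

Being qualified is a condition of Abadie type, and it involves no constant.

\begin{lm}
\label{lin}Let $(p,x)$ be a solution.

(i) One has $\tau_{S}(p,x)\leq\sigma_{H}(p,x)$.

(ii) If $H$ is metrically subregular at $((x,p),0)$ in the pair of variables,
with any constant, then $\tau_{S}(p,x)=\sigma_{H}(p,x)=\clm\Lambda_{p,x}$.

(iii) If both factors on the right are finite, then
\[
\sigma_{H}(p,x)\leq\subreg H_{p}(x,0)\cdot\widehat{\clm}_{p}H((x,p),0).
\]
\end{lm}

\proof Clearly $DS(p,x)(v)\subset\Lambda_{p,x}(v)$ for all $v$. At a qualified
solution these sets coincide for $v=0$, and (i) follows.

For the other items, take $u\in\Lambda_{p,x}(v)$ and sequences
$t_{j}\downarrow0$, $(u_{j},v_{j},y_{j})\rightarrow(u,v,0)$ with
$t_{j}y_{j}\in H(x+t_{j}u_{j},p+t_{j}v_{j})$. In case (ii), the distance from
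$(p+t_{j}v_{j},x+t_{j}u_{j})$ to $\Gr S$ is $o(t_{j})$, hence
$u\in DS(p,x)(v)$. Thus $\Lambda_{p,x}=DS(p,x)$.

In case (iii), let $\mu$ and $l$ be larger than the first and the second
factor, respectively. For large $j$,
\[
d(x+t_{j}u_{j},S(p))\leq\mu\,d(0,H(x+t_{j}u_{j},p))
\leq\mu t_{j}(\Vert y_{j}\Vert+l\Vert v_{j}\Vert).
\]
As in the previous proof, there is $w\in DS(p,x)(0)\subset\Lambda_{p,x}(0)$
with $\Vert u-w\Vert\leq\mu l\Vert v\Vert$. For $v=0$ this shows that the
solution is qualified, and for general $v$ that
$\clm\Lambda_{p,x}\leq\mu l$.\eop

For instance, let $H=f$ be a $C^{1}$ function, and put $A:=\nabla_{x}f(x,p)$,
$B:=\nabla_{p}f(x,p)$. At a qualified solution,
\begin{equation}
\sigma_{H}(p,x)=\max\{\Vert A^{\dagger}Bv\Vert\mid\Vert v\Vert\leq1,\
Bv\in\operatorname{Im}A\}, \label{MP}
\end{equation}
where $A^{\dagger}$ is the Moore--Penrose inverse. By the Lyusternik--Graves
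theorem, item (ii) applies whenever the full Jacobian $(A,B)$ is surjective.

\subsection{Definable sets}

We fix an o-minimal structure on the real field, and we call a multifunction
definable if its graph belongs to it (see \cite{vdD}, \cite{vdDM}, and
\cite{Iof} for the role of this class in optimization). The semialgebraic sets
and the globally subanalytic sets form such structures. In local statements
only the intersection of the graph with a small ball needs to be definable, so
real analytic data are allowed.

We use three standard facts. First, a set described from definable sets by a
first-order formula is definable. Second (monotonicity), a definable function
on $(0,\varepsilon)$ is $C^{1}$, monotone and of constant sign on a smaller
interval $(0,\varepsilon^{\prime})$, so it has a limit in $[-\infty,\infty]$ at
$0$. Third (curve selection), if $A$ is definable and
$a\in\operatorname{cl}A\setminus A$, then there is a definable arc
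$\gamma:(0,\varepsilon)\rightarrow A$ with $\gamma(t)\rightarrow a$ as
$t\downarrow0$. The following consequence is well known.

\begin{lm}
\label{radial}Let $p:(0,\varepsilon)\rightarrow P\setminus\{0\}$ be definable,
with $p(t)\rightarrow0$ as $t\downarrow0$. Then $p^{\prime}(t)\neq0$ for small
$t$, and
\[
\lim_{t\downarrow0}\frac{\langle p(t),p^{\prime}(t)\rangle}
{\Vert p(t)\Vert\,\Vert p^{\prime}(t)\Vert}=1.
\]
\end{lm}

\proof Put $r:=\Vert p\Vert$. For small $t$ the function $r^{\prime}$ has
constant sign, which must be positive because $r>0$ and $r(t)\rightarrow0$.
Each quotient $p_{i}^{\prime}/r^{\prime}$ has a limit in $[-\infty,\infty]$,
and by l'H\^{o}pital's rule $p_{i}/r$ has the same limit. Hence
$p^{\prime}/r^{\prime}$ tends to a unit vector. It remains to observe that
$r^{\prime}=\langle p,p^{\prime}\rangle/\Vert p\Vert$.\eop

\section{Main results}

We organize the results as follows:

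\begin{itemize}
\item Subsection 3.1 contains the implicit multifunction theorem, its first
consequences, and examples which test its assumptions;

\item Subsection 3.2 describes the global meaning of the derivative condition;

\item Subsection 3.3 deals with parametric variational systems.
\end{itemize}

\subsection{Calmness of implicit multifunctions}

The next lemma says that, for a definable mapping, a failure of the calmness
inequality can always be observed along an arc of critical points.

\begin{lm}
\label{arc}Let $S:P\rightrightarrows X$ be definable, with graph locally closed
around $(\op,\ox)\in\Gr S$, and let $0<L<\clm S(\op,\ox)$. Then there is a
definable $C^{1}$ arc $(p(t),x(t))\in\Gr S$, $t\in(0,\varepsilon)$, tending to
$(\op,\ox)$ as $t\downarrow0$, each point $(p,x)$ of which satisfies
\begin{equation}
0<L\Vert p-\op\Vert<d(x,S(\op)) \label{arc1}
\end{equation}
and
\begin{equation}
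-L\frac{p-\op}{\Vert p-\op\Vert}\in\widehat{D}^{\ast}S(p,x)(x^{\ast})
\quad\text{for some }x^{\ast}\text{ with }\Vert x^{\ast}\Vert\leq1.
\label{arc2}
\end{equation}
Along this arc,
\begin{equation}
\liminf_{t\downarrow0}\kappa_{S}(p(t),x(t))\geq L. \label{arc3}
\end{equation}
\end{lm}

\proof We may suppose that $(\op,\ox)=(0,0)$. Let $C$ be the set of all
$(p,x)\in\Gr S$ satisfying (\ref{arc1}) and (\ref{arc2}). It is definable and
does not contain the origin. Let us prove that the origin is in its closure.

Choose $r>0$ such that
$\Gamma:=\{(p,x)\in\Gr S\mid\Vert p\Vert\leq r,\ \Vert x\Vert\leq r\}$ is
compact, and take any $\delta\in(0,\min\{r/2,Lr\})$. Since $S$ is not calm with
constant $L$, there is $(p_{0},x_{0})\in\Gamma$ with $\Vert x_{0}\Vert<\delta$
and $L\Vert p_{0}\Vert<d(x_{0},S(0))$. Pick $\eta>0$ such that
$L\Vert p_{0}\Vert+\eta<d(x_{0},S(0))$, and let $(p,x)$ minimize over $\Gamma$
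the function
\[
\psi(q,z):=L\Vert q\Vert+\sqrt{\Vert z-x_{0}\Vert^{2}+\eta^{2}}.
\]
Then
\[
L\Vert p\Vert+\Vert x-x_{0}\Vert\leq\psi(p,x)\leq\psi(p_{0},x_{0})
<d(x_{0},S(0))\leq\Vert x_{0}\Vert<\delta.
\]
It follows that
\[
L\Vert p\Vert<d(x_{0},S(0))-\Vert x-x_{0}\Vert\leq d(x,S(0)).
\]
In particular $x\notin S(0)$, so $p\neq0$, and (\ref{arc1}) holds. It also
follows that $\Vert p\Vert<\delta/L<r$ and $\Vert x\Vert<2\delta<r$. Therefore
$(p,x)$ is a local minimizer of $\psi$ on $\Gr S$, at which $\psi$ is
differentiable. For every $(v,u)\in T(\Gr S,(p,x))$ we get
\[
L\frac{\langle p,v\rangle}{\Vert p\Vert}+\langle x^{\ast},u\rangle\geq0,
\quad\text{where }x^{\ast}:=\frac{x-x_{0}}
{\sqrt{\Vert x-x_{0}\Vert^{2}+\eta^{2}}}.
\]
This is (\ref{arc2}). Thus $(p,x)\in C$, and $\delta$ was arbitrarily small.

By curve selection and monotonicity, $C$ contains a definable $C^{1}$ arc
$(p(t),x(t))$ tending to the origin. Its velocity
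$(p^{\prime}(t),x^{\prime}(t))$ is a two-sided tangent to $\Gr S$, and
$p^{\prime}(t)\neq0$ for small $t$ by Lemma \ref{radial}. In the definition of
$\kappa_{S}$, use the element given by (\ref{arc2}) and the vector
$(v,u):=-(p^{\prime}(t),x^{\prime}(t))/\Vert p^{\prime}(t)\Vert$. We obtain
\[
\kappa_{S}(p(t),x(t))\geq L\frac{\langle p(t),p^{\prime}(t)\rangle}
{\Vert p(t)\Vert\,\Vert p^{\prime}(t)\Vert},
\]
and Lemma \ref{radial} yields (\ref{arc3}).\eop

From now on, $\lsp$ denotes the upper limit as $(p,x)\rightarrow(\op,\ox)$
through solutions with $p\neq\op$. For these solutions we put
\[
\rho(p,x):=\frac{d(x,S(\op))}{\Vert p-\op\Vert}.
\]

\begin{thm}
\label{main}Let $H:X\times P\rightrightarrows Y$ be definable, with graph
locally closed around $(\ox,\op,0)\in\Gr H$, and let $S$ be given by (\ref{S}).

(i) If $\theta$ is any of the functions $\kappa_{S}$, $\tau_{S}$,
$\sigma_{H}$, then
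\begin{equation}
\clm S(\op,\ox)=\lsp\min\{\rho(p,x),\theta(p,x)\}. \label{at}
\end{equation}

(ii) One has
\begin{equation}
\overline{\clm}\,S(\op,\ox)=\lsp\kappa_{S}(p,x)=\lsp\tau_{S}(p,x)
\leq\lsp\sigma_{H}(p,x). \label{around}
\end{equation}

(iii) Suppose, moreover, that $H$ is metrically subregular at $((x,p),0)$ for
every solution near $(\op,\ox)$ with $p\neq\op$, the constants and the
neighborhoods being arbitrary. Then
\begin{equation}
\overline{\clm}\,S(\op,\ox)=\lsp\clm\Lambda_{p,x}. \label{paradigm}
\end{equation}
Hence $S$ is calm around $(\op,\ox)$ if and only if the linearized implicit
multifunctions at the nearby solutions with $p\neq\op$ are calm with a common
constant.
\end{thm}

\proof The graph of $S$ is definable and locally closed around $(\op,\ox)$. By
Lemmas \ref{easy} and \ref{lin}, $\kappa_{S}\leq\tau_{S}\leq\sigma_{H}$.

(i) By definition $\clm S(\op,\ox)=\lsp\rho(p,x)$, so the right-hand side of
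(\ref{at}) does not exceed the left-hand side. Conversely, let
$0<L<\clm S(\op,\ox)$. Along the arc of Lemma \ref{arc} we have $\rho>L$ and
$\liminf\theta\geq\liminf\kappa_{S}\geq L$. So the right-hand side is at least
$L$, and (\ref{at}) follows.

(ii) Lemma \ref{easy} gives
$\lsp\kappa_{S}\leq\lsp\tau_{S}\leq\overline{\clm}\,S(\op,\ox)$. To close the
chain, take $L>\lsp\kappa_{S}$. There is an open neighborhood $W$ of
$(\op,\ox)$ such that $\kappa_{S}\leq L$ at the solutions in $W$ with
$p\neq\op$, and $\Gr H$ is locally closed around $(x,p,0)$ for every solution
$(p,x)\in W$. Fix a solution $(p_{0},x_{0})\in W$. Whether $p_{0}=\op$ or not,
every solution $(p,x)$ sufficiently close to $(p_{0},x_{0})$ with
$p\neq p_{0}$ belongs to $W$ and satisfies $p\neq\op$. Item (i), applied at
$(p_{0},x_{0})$, gives $\clm S(p_{0},x_{0})\leq L$. Hence
$\overline{\clm}\,S(\op,\ox)\leq L$.

(iii) Combine (\ref{around}) with Lemma \ref{lin} (ii).\eop

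Formula (\ref{at}) means that the calmness inequality has to be checked only at
the solutions where the linearization is badly conditioned. The assumptions of
\cite[Theorem 3.1]{ADS} and \cite[Theorem 3.3]{GO2016} bound the first term of
the minimum at all nearby solutions. In the next corollary we use for that term
only the trivial estimate $d(x,S(\op))\leq\Vert x-\ox\Vert$, as is done in the
criteria of \cite{Gfr2011} and \cite{Kru2015}. Then no regularity at $\op$, and
no knowledge of $S(\op)$, is needed.

\begin{cor}
\label{ratio}Let $H$ be as in Theorem \ref{main} and $L>0$. Suppose that
$\sigma_{H}(p,x)\leq L$ for every solution near $(\op,\ox)$ with
$0<L\Vert p-\op\Vert<\Vert x-\ox\Vert$. Then $\clm S(\op,\ox)\leq L$.

The assumption holds, in particular, if at each of these solutions $H_{p}$ is
linearly pseudo-open with some modulus $c(p,x)>0$, and $H$ is calm with respect
to $p$ uniformly in $x$ with a constant $l(p,x)\leq Lc(p,x)$.
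\end{cor}

\proof At the remaining nearby solutions with $p\neq\op$ one has $\rho\leq L$,
so (\ref{at}) applies. The last assertion is Lemma \ref{lin} (iii).\eop

Every multifunction $F:X\rightrightarrows Y$ gives rise to
$H(x,y):=F(x)-y$, which is metrically subregular at all its zeros and has
$F^{-1}$ as implicit multifunction. Using (\ref{inv}), we obtain from Theorem
\ref{main} a statement free of any qualification condition.

\begin{cor}
\label{sub}Let $F:X\rightrightarrows Y$ be definable, with graph locally closed
around $(\ox,\oy)\in\Gr F$. With upper limits taken as
$(x,y)\rightarrow(\ox,\oy)$ in $\Gr F$ and $y\neq\oy$, one has
\begin{align*}
\subreg F(\ox,\oy)&=\limsup\min\left\{\frac{d(x,F^{-1}(\oy))}
{\Vert y-\oy\Vert},\ \subreg DF(x,y)\right\},\\
\overline{\clm}\,F^{-1}(\oy,\ox)&=\limsup\subreg DF(x,y).
\end{align*}
\end{cor}

For $F=H_{\op}$ this gives the best constant in the error bound which forms the
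first assertion of \cite[Theorem 3.1 (i)]{ADS}. For $F=S$ it gives the
subregularity bound of $S$, which is estimated in \cite[Theorem 3.1 (ii)]{ADS}.

\bigskip

The qualitative part of the theorem also reaches some infinite dimensional
equations.

\begin{cor}
Let $X,Y$ be Banach spaces, $P=\R^{k}$, and let $H=f$ be real analytic near
$(\ox,\op)$, with $f(\ox,\op)=0$ and $\nabla_{x}f(\ox,\op)$ a Fredholm
operator. If $\lsp\clm S(p,x)<\infty$, then $S$ is calm at, and around,
$(\op,\ox)$.
\end{cor}

\proof Let $\Pi$ be a bounded projection of $X$ onto the finite dimensional
kernel $N$ of $\nabla_{x}f(\ox,\op)$. The Lyapunov--Schmidt reduction provides
analytic maps $\Psi$ and $b$, defined near $(0,\op)\in N\times P$, with $b$
taking values in a finite dimensional space, such that near $(\op,\ox)$
\[
x\in S(p)\iff x=\Psi(\xi,p)\text{ and }b(\xi,p)=0,\quad\text{where }
\xi=\Pi(x-\ox),
\]
and $\Pi(\Psi(\xi,p)-\ox)=\xi$ identically. The mapping
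$R(p):=\{\xi\mid b(\xi,p)=0\}$ is locally definable and has locally closed
graph. Give $N$ a Euclidean norm, and let $K$ be a local Lipschitz constant of
both $\Pi$ and $\Psi$. At corresponding points,
\[
\clm R(p,\xi)\leq K\clm S(p,x),\qquad\clm S(p,x)\leq K(1+\clm R(p,\xi)).
\]
The first inequality, Lemma \ref{easy} and (\ref{around}) show that $R$ is calm
around $(\op,0)$. The second inequality transfers this to $S$.\eop

The following examples, all with reference point at the origin, show what is
gained over the earlier theorems.

\begin{examp}
1. Let $X=P=Y=\R^{2}$ and
\[
H(x,p):=(x_{1}x_{2}-p_{1}^{2},\ p_{2}-p_{1}^{2}).
\]
The set $S(0)$ is the union of the coordinate axes. For $x=(t,t)$ one has
$d(x,S(0))=|t|$ and $\Vert H(x,0)\Vert=t^{2}$, so $H_{0}$ is not metrically
subregular. Thus neither Theorem \ref{ads} nor \cite[Theorem 3.3]{GO2016}
applies. Moreover, $S(0)$ has no isolated point, and $S$ has the Aubin property
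nowhere, since its domain is a parabola.

At a solution with $p\neq0$ we have $p_{1}\neq0$, and the Jacobian of $H$ is
surjective. By (\ref{MP}) and $\Vert x\Vert^{2}\geq2x_{1}x_{2}=2p_{1}^{2}$,
\[
\sigma_{H}(p,x)=\frac{2|p_{1}|}{\Vert x\Vert\sqrt{1+4p_{1}^{2}}}\leq\sqrt{2},
\]
and this value tends to $\sqrt{2}$ along $x=(p_{1},p_{1})$. By
(\ref{paradigm}), $S$ is calm around the origin and
$\overline{\clm}\,S(0,0)=\sqrt{2}$.

2. Let $X=P=\R^{2}$ and $H(x,p):=x_{1}x_{2}-p_{1}p_{2}$. Again $H_{0}$ is not
metrically subregular. At solutions with $x\neq0$ one has
$\sigma_{H}=\Vert p\Vert/\Vert x\Vert$, so Corollary \ref{ratio} applies with
$L=1$, and $S$ is calm at the origin. Along $p=(t,0)$, $x=(t^{2},0)$ the
function $\sigma_{H}$ is unbounded, so by (\ref{paradigm}) $S$ is not calm
around the origin. In particular, $\rho$ cannot be deleted from (\ref{at}).

3. For $H(x,p):=(x_{1}-p,\varepsilon(x_{2}-p))$, with $p\in\R$ and
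$0<\varepsilon<1$, the right-hand side of (\ref{prod}) exceeds
$\varepsilon^{-1}$, while $\sigma_{H}\equiv\sqrt{2}=\clm S(0,0)$.
\end{examp}

Next we show that neither the definability nor the qualification can be
omitted.

\begin{examp}
\label{wild}1. Consider the $C^{\infty}$ function
$H:\R\times\R\rightarrow\R^{2}$,
\[
H(x,p):=\left(e^{-1/x^{2}}\sin\frac{1}{x},\ (p-x^{2})^{2}\right),
\]
whose first component is taken to be $0$ for $x=0$. The solutions are the
origin and the points $(x_{j}^{2},x_{j})$, where $x_{j}:=(j\pi)^{-1}$ and
$j\in\mathbb{Z}\setminus\{0\}$. At each of the latter points
$\nabla_{x}H\neq0$ and $\nabla_{p}H=0$. So the assumptions of Theorem \ref{ads}
hold there, the product in (\ref{prod}) is $0$, and
$\kappa_{S}=\tau_{S}=\sigma_{H}=0$. Nevertheless $S(0)=\{0\}$ and
$|x_{j}|/x_{j}^{2}\rightarrow\infty$, so $S$ is not calm at the origin.

2. For $H(x,p):=(x^{2}-p)^{2}$ one has $\Lambda_{p,x}\equiv\R$, hence
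$\clm\Lambda_{p,x}=0$, at every solution. Again $S$ is not calm at the origin.
Here the solutions with $p\neq0$ are not qualified.
\end{examp}

\subsection{Piecewise Lipschitz continuity}

Robinson \cite{Rob1981} proved that a polyhedral multifunction is upper
Lipschitz at every point, with a single constant. We now identify the definable
multifunctions with compact graph which behave in this way. We say that $S$ is
piecewise Lipschitz if there are $\lambda\geq0$ and a finite partition of
$\Dom S$ into definable sets such that
$e(S(p),S(q))\leq\lambda\Vert p-q\Vert$ whenever $p$ and $q$ lie in the same
piece. Note that this includes the persistence of solutions within each piece,
which calmness alone does not express.

Two further facts on definable sets are needed. By Hardt's triviality theorem
(\cite[Chapter 9]{vdD}), $\Dom S$ has a finite definable partition such that,
for each piece $E$, the set $\Gr S\cap(E\times X)$ is homeomorphic to a product
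$E\times E^{\prime}$ by a map commuting with the projections onto $E$. By a
theorem of Kurdyka and Parusi\'{n}ski \cite{KP}, there is a constant $M$,
depending only on $k$, such that every definable subset of $\R^{k}$ has a
finite definable partition into $M$-quasiconvex sets. This means that any two
points $p,q$ of a piece are joined, within that piece, by an arc of length at
most $M\Vert p-q\Vert$.

\begin{thm}
\label{pw}Let $S:P\rightrightarrows X$ be definable, with compact graph. Then
$\kappa_{S}$, $\tau_{S}$ and $\clm S$ have the same supremum $L$ over $\Gr S$,
and $L$ is finite if and only if $S$ is piecewise Lipschitz. In this case, for
every $L^{\prime}>L$ and every $p\in\Dom S$,
\begin{equation}
e(S(q),S(p))\leq L^{\prime}\Vert q-p\Vert\quad\text{for all }q\text{ near }p,
\label{usc}
\end{equation}
and one can take $\lambda=ML$.
\end{thm}

\proof The equality of the suprema follows from Lemma \ref{easy} and
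(\ref{arc3}). Suppose that $L<L^{\prime}<\infty$. If (\ref{usc}) failed, there
would be $q_{j}\rightarrow p$ and $x_{j}\in S(q_{j})$ with
$d(x_{j},S(p))>L^{\prime}\Vert q_{j}-p\Vert$. A cluster point $x$ of $(x_{j})$
would belong to $S(p)$ and satisfy $\clm S(p,x)\geq L^{\prime}$, which is
impossible. (This compactness step is standard; see \cite{Cam}.)

Take a Hardt partition of $\Dom S$, refine it into $M$-quasiconvex sets, and
let $E$ be one of the resulting pieces. Through every point of
$\Gr S\cap(E\times X)$ passes a continuous selection of $S$ on $E$. Hence, for
every $x_{0}\in X$, the function $d(x_{0},S(\cdot))$ is upper semicontinuous on
$E$. It is also lower semicontinuous, because $\Gr S$ is compact.

We now argue along arcs, in the manner of \cite{Li} and \cite{Rob2007}. Let
$p,q\in E$ and $x_{0}\in S(p)$. There is a $1$-Lipschitz map
$\gamma:[0,s]\rightarrow E$ joining $p$ to $q$, with
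$s\leq M\Vert p-q\Vert$. The function
\[
h(t):=d(x_{0},S(\gamma(t)))-L^{\prime}t
\]
is continuous, and $h(0)=0$. If $t>0$ and $t^{\prime}<t$ is close to $t$, then
(\ref{usc}) at $\gamma(t)$ gives
\[
d(x_{0},S(\gamma(t)))\leq d(x_{0},S(\gamma(t^{\prime})))
+L^{\prime}(t-t^{\prime}),
\]
that is, $h(t)\leq h(t^{\prime})$. So the smallest maximizer of $h$ is $0$, and
$h(s)\leq0$. Therefore $d(x_{0},S(q))\leq ML^{\prime}\Vert p-q\Vert$. Letting
$L^{\prime}\downarrow L$, we see that $S$ is piecewise Lipschitz with
$\lambda=ML$.

Conversely, let $S$ be piecewise Lipschitz with constant $\lambda$, and fix
$p\in\Dom S$. Every $q\in\Dom S$ sufficiently close to $p$ lies in a piece $E$
whose closure contains $p$. Take $x\in S(q)$ and $p_{j}\in E$ with
$p_{j}\rightarrow p$. There are $x_{j}\in S(p_{j})$ with
$\Vert x-x_{j}\Vert\leq\lambda\Vert q-p_{j}\Vert$. Passing to a cluster point,
we get $d(x,S(p))\leq\lambda\Vert q-p\Vert$. Hence $L\leq\lambda$.\eop

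\subsection{Applications to variational systems}

We turn to
\begin{equation}
H(x,p):=f(x,p)+G(x), \label{H}
\end{equation}
where $f:X\times P\rightarrow Y$ and $G:X\rightrightarrows Y$. In this
subsection $P$ may be any metric space. We put $\oy:=-f(\ox,\op)$ and make the
following standing assumptions:

\begin{itemize}
\item $G$ is definable, with graph locally closed around $(\ox,\oy)\in\Gr G$;

\item $f(\cdot,\op)$ is definable and $C^{1}$ near $\ox$;

\item $\Vert f(x,p)-f(x,\op)\Vert\leq l\,d(p,\op)$ for $(x,p)$ near
$(\ox,\op)$.
\end{itemize}

For $(x,y)\in\Gr G$ near $(\ox,\oy)$, consider the residual
$g(x,y):=f(x,\op)+y$ and the linearized mapping
\[
A_{x,y}(u):=\nabla_{x}f(x,\op)u+DG(x,y)(u).
\]

\begin{thm}
\label{var}Let $\mu>0$. Suppose that $\subreg A_{x,y}\leq\mu$ for every
$(x,y)\in\Gr G$ near $(\ox,\oy)$ with
$0<\mu\Vert g(x,y)\Vert<\Vert x-\ox\Vert$. Then
\[
\subreg H_{\op}(\ox,0)\leq\mu\qquad\text{and}\qquad\clm S(\op,\ox)\leq\mu l.
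\]
Moreover, $H_{\op}^{-1}$ is calm around $(0,\ox)$ if and only if
$\subreg A_{x,y}$ is bounded on $\Gr G$ near $(\ox,\oy)$; this equivalence
requires only the standing assumptions.
\end{thm}

\proof The map $(x,y)\mapsto(x,g(x,y))$ is a definable local $C^{1}$
diffeomorphism which carries $\Gr G$ onto $\Gr H_{\op}$. So the latter set is
definable and closed near $(\ox,0)$, and $DH_{\op}(x,g(x,y))=A_{x,y}$. Since
$d(x,H_{\op}^{-1}(0))\leq\Vert x-\ox\Vert$, the first formula of Corollary
\ref{sub} gives $\subreg H_{\op}(\ox,0)\leq\mu$. As
$\widehat{\clm}_{p}H((\ox,\op),0)\leq l$, the estimate for $S$ follows from
Theorem \ref{ads}. The last assertion follows from the second formula of
Corollary \ref{sub} and Lemma \ref{easy}.\eop

For data of this kind, Theorem \ref{var} contains \cite[Theorem 3.16]{ADS}.
Indeed, let $G$ be metrically regular around $(\ox,\oy)$ with constant $a$, and
let $b>\Vert\nabla_{x}f(\ox,\op)\Vert$ with $ab<1$. By the Lyusternik--Graves
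theorem, $H_{\op}$ is metrically regular around $(\ox,0)$ with any constant
$\mu>a/(1-ab)$. Then $\subreg A_{x,y}\leq\mu$ near $(\ox,\oy)$ by Lemma
\ref{easy}. In our statement, however, neither $G$ nor the mappings $A_{x,y}$
need to be open.

\bigskip

We end with a condition which involves only ranks of linear maps. We write
$\oz:=(\ox,\oy)$, and $T_{z}M$ for the tangent space to a manifold $M$ at $z$.

\begin{thm}
\label{rank}Suppose that, near $\oz$, the set $\Gr G$ is a finite union of
definable $C^{1}$ submanifolds $M_{i}$ with the following property: whenever
$z_{j}\in M_{i}$, $z_{j}\rightarrow\oz$ and $T_{z_{j}}M_{i}\rightarrow T$ in
the Grassmannian,
\[
\operatorname{rank}\nabla g(z_{j})|_{T_{z_{j}}M_{i}}
=\operatorname{rank}\nabla g(\oz)|_{T}\quad\text{for all large }j.
\]
Then $H_{\op}$ is metrically subregular at $(\ox,0)$, and $S$ is calm at
$(\op,\ox)$.
\end{thm}

\proof We claim that there is $\mu>0$ such that, for $z\in M_{i}$ near $\oz$,
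all nonzero singular values of $\nabla g(z)|_{T_{z}M_{i}}$ are at least
$\mu^{-1}$. Otherwise there is a sequence $z_{j}\rightarrow\oz$, in a single
$M_{i}$ and with $T_{z_{j}}M_{i}\rightarrow T$, along which the smallest
nonzero singular value tends to $0$. The maps $\nabla g(z_{j})$, composed with
the orthogonal projections onto $T_{z_{j}}M_{i}$, converge to $\nabla g(\oz)$
composed with the projection onto $T$. For large $j$ they have the same rank
$r\geq1$ as their limit. This contradicts the continuity of the $r$-th singular
value.

Put $R:=H_{\op}^{-1}$ and suppose that $\clm R(0,\ox)>L>\mu$. Let $(w(t),x(t))$
be the arc in $\Gr R$ given by Lemma \ref{arc}. The definable $C^{1}$ arc
\[
z(t):=(x(t),\,w(t)-f(x(t),\op))
\]
lies in $\Gr G$ and tends to $\oz$, so for small $t$ it stays in a single
$M_{i}$. Since $w(t)=g(z(t))$, the vector $w^{\prime}(t)$ belongs to
$\nabla g(z(t))(T_{z(t)}M_{i})$. By the claim, it has a preimage
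$(u,u^{\prime})\in T_{z(t)}M_{i}$ with
$\Vert u\Vert\leq\mu\Vert w^{\prime}(t)\Vert$. The map
$(x,y)\mapsto(g(x,y),x)$ sends $M_{i}$ into $\Gr R$, hence $(w^{\prime}(t),u)$
is a two-sided tangent to $\Gr R$ at $(w(t),x(t))$. From (\ref{orth}) and
(\ref{arc2}),
\[
L\frac{\langle w(t),w^{\prime}(t)\rangle}{\Vert w(t)\Vert}
=-\langle x^{\ast},u\rangle\leq\mu\Vert w^{\prime}(t)\Vert.
\]
Lemma \ref{radial} now gives $L\leq\mu$, a contradiction. So
$\subreg H_{\op}(\ox,0)\leq\mu$, and Theorem \ref{ads} completes the proof.\eop

If $G$ is polyhedral, one can take for $M_{i}$ the relative interiors of the
faces of the polyhedra which form $\Gr G$. The assumption is then a constant
rank condition of the type used in \cite{Jan}, \cite{MS}, and it is automatic
when $f(\cdot,\op)$ is affine. The theorem also admits curved graphs.

\begin{examp}
Let $C:=\{x\in\R^{3}\mid x_{3}\geq\sqrt{x_{1}^{2}+x_{2}^{2}}\}$, and let
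$G(x):=\{0\}\subset\R^{2}$ for $x\in C$ and $G(x):=\emptyset$ otherwise. Take
$\ox=0$ and $f(x,\op):=(h(x),h(x)^{2})$, where $h(x):=x_{1}+x_{2}^{2}$. Neither
$G$ nor $H_{\op}$ is metrically regular around any point, and $S(\op)$ contains
a ray. Split $C$ into its vertex, its interior and the rest of its boundary. On
the vertex both ranks are $0$. On the other two pieces the rank never exceeds
$1$. Their limiting tangent spaces are $\R^{3}$ and the planes with normals
$(\cos\alpha,\sin\alpha,-1)$, and none of these is orthogonal to
$\nabla h(0)=(1,0,0)$. So both ranks equal $1$ for large $j$, and Theorem
\ref{rank} applies.
\end{examp}

\section{Applications to optimization}

Let again $P=\R^{k}$. Let $K\subset\R^{s}$ be a closed convex pointed cone with
nonempty interior, and $K^{\ast}$ its positive polar cone. For
$\varphi:X\rightarrow\R^{s}$, consider the problem
\[
(VP)\qquad\text{minimize }\varphi(x),\text{ subject to }0\in H(x,\op).
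\]
A point $\ox\in S(\op)$ is a local weak Pareto minimum point for $(VP)$ if
$\varphi(x)-\varphi(\ox)\notin-\operatorname{int}K$ for all $x\in S(\op)$ near
$\ox$.

For $e\in\operatorname{int}K$, put
$s_{e}(y):=\inf\{t\in\R\mid te\in y+K\}$. This function is sublinear and
Lipschitz, with a constant which we denote by $L_{e}$. It is nonnegative
outside $-\operatorname{int}K$, and
$\partial s_{e}(0)=\{y^{\ast}\in K^{\ast}\mid\langle y^{\ast},e\rangle=1\}$
(see \cite[Theorem 4.2]{ADS}). Below, $\partial$, $N$ and $D^{\ast}$ stand for
the limiting subdifferential, normal cone and coderivative of \cite{Mor}. The
argument follows the scheme of \cite[Theorems 4.3 and 4.10]{ADS}, and what is
new is the constraint qualification. The objective need not be definable.

\begin{thm}
Let the assumptions of Corollary \ref{ratio} hold with constant $L$, and let
$L^{\prime}>L$. Suppose that $\varphi$ is $\ell$-Lipschitz near $\ox$, and that
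$\ox$ is a local weak Pareto minimum point for $(VP)$. Then, for every
$e\in\operatorname{int}K$, the point $(\op,\ox)$ is a local minimizer on
$\Gr S$ of
\begin{equation}
(p,x)\longmapsto s_{e}(\varphi(x)-\varphi(\ox))
+L_{e}\ell L^{\prime}\Vert p-\op\Vert. \label{pen}
\end{equation}
Moreover, there exist $y^{\ast}\in K^{\ast}$ with $\langle y^{\ast},e\rangle=1$,
$x^{\ast}\in\partial(y^{\ast}\circ\varphi)(\ox)$, and $p^{\ast}$ with
$\Vert p^{\ast}\Vert\leq L_{e}\ell L^{\prime}$, such that
\begin{equation}
(-p^{\ast},-x^{\ast})\in N(\Gr S,(\op,\ox)). \label{mult}
\end{equation}
\end{thm}

\proof By Corollary \ref{ratio}, for every solution $(p,x)$ near $(\op,\ox)$
there is $x_{0}\in S(\op)$ with
$\Vert x-x_{0}\Vert\leq L^{\prime}\Vert p-\op\Vert$. This point is close to
$\ox$, so
\[
0\leq s_{e}(\varphi(x_{0})-\varphi(\ox))
\leq s_{e}(\varphi(x)-\varphi(\ox))+L_{e}\ell L^{\prime}\Vert p-\op\Vert.
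\]
The function (\ref{pen}) vanishes at $(\op,\ox)$, which proves the first
assertion. It is locally Lipschitz and $\Gr S$ is locally closed, so the Fermat
rule and the sum rule give (\ref{mult}), with
$\Vert p^{\ast}\Vert\leq L_{e}\ell L^{\prime}$ and
$x^{\ast}\in\partial[s_{e}(\varphi(\cdot)-\varphi(\ox))](\ox)$. By the chain
rule for Lipschitz maps (\cite[Theorem 10.49]{RW}),
$x^{\ast}\in\partial(y^{\ast}\circ\varphi)(\ox)$ for some
$y^{\ast}\in\partial s_{e}(0)$.\eop

In particular, consider a constraint $0\in\Phi(x)$, where $\Phi$ is definable
with graph locally closed around $(\ox,0)$. The constraints $0\in G(x)+Q$
studied in \cite{ADS} correspond to $\Phi=G+Q$. Take $H(x,p):=\Phi(x)-p$ and
$\op:=0$. Then $\sigma_{H}(p,x)=\subreg D\Phi(x,p)$, and (\ref{mult}) becomes
the multiplier rule in normal form
\[
0\in\partial(y^{\ast}\circ\varphi)(\ox)+D^{\ast}\Phi(\ox,0)(p^{\ast}).
\]
It therefore holds as soon as the linearized constraint mappings $D\Phi(x,p)$,
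at the nearby points of the graph with $p\neq0$, are metrically subregular at
the origin with a common constant.

\end{document}
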